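# Limits on the effect of iterative refinement in MINRES for symmetric indefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding errors in the assembly of the MINRES iterates may cause a backward error of order $u\kappa$, where $u$ is the unit roundoff and $\kappa$ the condition number. The usual remedy is to restart from the true residual. We determine what this remedy can achieve.

For each $m\ge1$, and for $u^{-(1-2^{-m})}\lesssim\kappa\lesssim u^{-1}$, we construct a system on which MINRES, started at zero and restarted at most $m$ times, has backward error at least a constant times $\kappa u^{2-2^{-m}}$, whatever tolerances are used. Hence no fixed number of restarts makes the method backward stable. In a second example, with $u^{-3/4}\lesssim\kappa\lesssim u^{-1}$ and a prescribed starting vector, fixed precision refinement with very small tolerances cycles forever at a backward error of order $u^2\kappa^2$. Both examples are exact traces in binary arithmetic with rounding to nearest and no fused operations. They cover an infinite family of precisions that contains IEEE double and quadruple precision.

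We also prove upper bounds that include the errors in the Lanczos process. They match the lower bounds up to a factor $4^m$ and polynomial factors in the dimension and the length of the runs, provided that $\kappa$ is below $1/u$ by such a polynomial factor.

**Key words.** linear systems, MINRES, iterative refinement, backward stability, lower bounds

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction

Let $\mathbf A$ be a real symmetric nonsingular matrix of order $n$, with $\kappa=\|\mathbf A\|\,\|\mathbf A^{-1}\|$, and let $\mathbf{Ax}=\mathbf b\ne\mathbf 0$. We measure an approximation $\widehat{\mathbf x}$ by its backward error

$$\eta(\widehat{\mathbf x})\equiv\frac{\|\mathbf b-\mathbf A\widehat{\mathbf x}\|}{\|\mathbf A\|\,\|\widehat{\mathbf x}\|},\qquad \eta(\mathbf 0)\equiv\infty .$$

MINRES [11] generates a Lanczos basis $\mathbf V_k$ and a $k+1$ by $k$ tridiagonal matrix $\underline T_k$. It reduces $\underline T_k$ to a triangular matrix $R_k$ and builds its iterate from the columns of $\mathbf V_kR_k^{-1}$. Sleijpen, van der Vorst, and Modersitzki [14] showed that this last stage may add a term of order $u\kappa^2\|\mathbf b\|$ to the residual. For SYMMLQ, and for GMRES with the same Lanczos basis (GMRES\*), they found only $u\kappa\|\mathbf b\|$.

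One can respond by changing the recurrences, as in MINRES-QLP [3]. One can also keep the method and apply iterative refinement:

$$\mathbf r^{(i)}=\mathbf b-\mathbf A\mathbf x^{(i)},\qquad \mathbf x^{(i+1)}=\mathbf x^{(i)}+\mathrm{MINRES}(\mathbf r^{(i)},\tau_i),\qquad i=0,1,\dots \tag{1}$$

Each call is a *run* with tolerance $\tau_i\ge0$, and $\mathbf x^{(m+1)}$ is the result after $m$ *restarts*. Figure 1 specifies a run. Its order of operations is that of [14].

> Set $\rho_0=\|\mathbf r\|$, $\mathbf v_1=\mathbf r/\rho_0$, $c_0=-1$. All other quantities with index $\le0$ are zero.
>
> For $k=1,2,\dots$, as long as $\rho_{k-1}>\tau$:
>
> 1. $\widetilde{\mathbf v}=\mathbf A\mathbf v_k-\beta_{k-1}\mathbf v_{k-1}$, $\ \alpha_k=\mathbf v_k^T\widetilde{\mathbf v}$, $\ \widetilde{\mathbf v}\leftarrow\widetilde{\mathbf v}-\alpha_k\mathbf v_k$, $\ \beta_k=\|\widetilde{\mathbf v}\|$, and $\mathbf v_{k+1}=\widetilde{\mathbf v}/\beta_k$ if $\beta_k\neq0$.
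> 2. $r_{k-2,k}=s_{k-2}\beta_{k-1}$, $\ r_{k-1,k}=s_{k-1}\alpha_k-c_{k-1}\widetilde\beta_{k-1}$.
> 3. $\widetilde\alpha_k=-s_{k-1}\widetilde\beta_{k-1}-c_{k-1}\alpha_k$, $\ \widetilde\beta_k=c_{k-1}\beta_k$.
> 4. $r_{kk}=(\widetilde\alpha_k^2+\beta_k^2)^{1/2}$, $\ c_k=\widetilde\alpha_k/r_{kk}$, $\ s_k=\beta_k/r_{kk}$.
> 5. $\mathbf w_k=((\mathbf v_k-r_{k-2,k}\mathbf w_{k-2})-r_{k-1,k}\mathbf w_{k-1})/r_{kk}$.
> 6. $\mathbf d_k=\mathbf d_{k-1}+(\rho_{k-1}c_k)\mathbf w_k$, $\ \rho_k=s_k\rho_{k-1}$.
>
> Return the last $\mathbf d_k$ (zero if no step is taken).

FIG. 1. *One run of* MINRES.

Refinement is discussed in [14, section 4], with the warning that it may fail for $\kappa\ge u^{-1/2}$. This raises three questions.

- *Can a fixed number of restarts give MINRES the accuracy of GMRES\*?* It cannot. Theorem 2.2 gives, for $u^{-(1-2^{-m})}\lesssim\kappa\lesssim u^{-1}$, systems with $\eta\gtrsim\kappa u^{2-2^{-m}}$ after $m$ restarts from zero, for all tolerances and even with exact residuals.
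- *Can refinement fail altogether although $u\kappa\ll1$?* It can. Theorem 2.3 gives, for $u^{-3/4}\lesssim\kappa\lesssim u^{-1}$, a system and a starting vector for which (1), in working precision and with small tolerances, has period two and $\eta\gtrsim u^2\kappa^2$.
- *Is $\kappa=u^{-1/2}$ then a barrier?* It is not. Theorem 3.3 shows that slowly increasing tolerances attain the exponent $2-2^{-m}$. There $u$ is multiplied by a polynomial in $n$ and the length of the runs, both in the bound and in the assumption that $u\kappa$ is small.

The closest general result is due to Jankowski and Woźniakowski [8]. They show that fixed precision refinement makes a solver with relative error $q<1$ backward stable if $q\kappa\lesssim1$. For $q\approx u\kappa$ this again requires $\kappa\lesssim u^{-1/2}$. Carson and Higham [1] analyze refinement with a general solver in several precisions. Epperly, Greenbaum, and Nakatsukasa [4] prove that $O(\log u/\log(u\kappa))$ refinement steps suffice for the Lanczos method on well-preconditioned normal equations. The count that we obtain for MINRES is the logarithm of that expression, and it comes with a lower bound.

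Problems on which the Lanczos process makes no rounding errors are studied by Šimonová and Tichý [12], and our examples are of that kind. Sinha [13] gives exact floating point traces for related methods, including a two-cycle of steepest descent at $u\kappa=8$. In our examples $u\kappa$ may tend to zero with $u$.

**Notations.** Norms are Euclidean, and boldface marks quantities of dimension $n$. The arithmetic is binary with $t$ significant bits, so that $u=2^{-t}$. Every operation is rounded separately to nearest, with ties to even, and the rounding is denoted by $fl$. Sums are accumulated from left to right, a norm is computed as the root of an inner product, and there is no overflow or underflow. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 2. Lower bounds for MINRES with refinement

Throughout this section we assume that

$$t\ge53,\qquad t\equiv5\pmod 6. \tag{2}$$

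This includes $t=53$ and $t=113$. We will use two elementary facts.

- **(E)** If $\Delta$ is a power of two, then every multiple of $\Delta$ of modulus at most $\Delta/u$ is a floating point number.
- **(A)** If $y\neq0$ is a floating point number and $|y'|<u|y|/2$, then $fl(y+y')=y$. We say that $y'$ is *absorbed*.

### 2.1. The basic run of five steps

Let $\lambda$ be a power of two with $\lambda^2\le2^{-10}u$, and put $\mu=9\lambda$. Define

$$B=\begin{bmatrix}-2&2&0&0\\2&2&4&0\\0&4&5&1\\0&0&1&1\end{bmatrix},\qquad z=\begin{bmatrix}1\\1\\-1\\1\end{bmatrix},\qquad T(\mu)=\begin{bmatrix}0&\mu e_1^T\\ \mu e_1&B\end{bmatrix}.$$

Then $Bz=0$, so $T(\mu)$ maps $(0,z^T)^T$ to $\mu e_1$. The other eigenvalues of $B$ are $8$ and $-1\pm\sqrt5$, with product $-32$.

By Weyl's inequality, $T(\mu)$ has three eigenvalues within $\mu$ of these and two of modulus at most $\mu$. Since $\det T(\mu)=8\mu^2$, we obtain

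$$\big|\,\|T(\mu)\|-8\,\big|\le\mu,\qquad \mu/5\le\sigma_{\min}(T(\mu))\le\mu/2. \tag{3}$$

The rounding errors will be controlled by the vectors

$$p=(181,181,179,183,229,279,27,9)^T,\qquad h=\tfrac12(1,1,-1,-1,0,0,0,0)^T .$$

They satisfy $\|p\|=512$, $\|h\|=1$, and $h^Tp=0$.

Lines 5 and 6 of Figure 1 treat each coordinate separately. Given the scalars, a row of $[\mathbf v_1,\dots,\mathbf v_5]$ therefore determines the corresponding coordinate of $\mathbf d_5$.

LEMMA 2.1. *Suppose that line 1 of Figure 1 delivers the entries of $T(\mu)$, with $\beta_5=0$, and that $\rho_0=\gamma\mu$ for a power of two $\gamma$. Then $\rho_0=\dots=\rho_4$ and $\rho_5=0$. Moreover,*

(a) *the row $e_{j+1}^T$ gives the coordinate $\gamma z_j$, for $1\le j\le4$;*

(b) *the row $p_le_1^T$ gives the coordinate $-64\gamma uh_l/\lambda$, for $1\le l\le8$.*

*Multiplying a row by zero or by a signed power of two multiplies the coordinate by the same factor.*

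*Proof.* Since $\mu^2<u/8$, the terms of order $\mu^2$ in $r_{22},r_{33},r_{44},r_{34},r_{45}$ are absorbed. All other scalar operations are exact, and the computed values are as follows.

| $k$ | $r_{k-2,k}$ | $r_{k-1,k}$ | $r_{kk}$ | $\widetilde\alpha_k$ | $\widetilde\beta_k$ | $c_k$ | $s_k$ |
|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | $\mu$ | 0 | $-\mu$ | 0 | 1 |
| 2 | 0 | $-2$ | 2 | $\mu$ | 0 | $\mu/2$ | 1 |
| 3 | 2 | 2 | 4 | $-\mu$ | $2\mu$ | $-\mu/4$ | 1 |
| 4 | 4 | 5 | 1 | $-3\mu/4$ | $-\mu/4$ | $-3\mu/4$ | 1 |
| 5 | 1 | 1 | $\mu$ | $\mu$ | 0 | 1 | 0 |

This proves the claim about the $\rho_k$.

By (2), $2^{t+3}\equiv4\pmod9$. Hence $9\,fl(1/9)=1-u/2$, which rounds to 1. If the numerator of $w_5$ in line 5 is zero or a signed power of two, then the last increment in line 6 is therefore exactly $\gamma$ times that numerator.

(a) For these rows $(0,v_2,\dots,v_5)$, line 5 gives without error

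$$w_1=0,\qquad w_2=\tfrac12v_2,\qquad w_3=\tfrac14(v_3-v_2),\qquad w_4=v_4-\tfrac14(5v_3+3v_2).$$

The numerator of $w_5$ is $v_2+v_3-v_4+v_5=z_j$. The previous sum $d_4=\gamma\mu^2(7v_2+7v_3-6v_4)/8$ is absorbed by $\gamma z_j$.

(b) Put $W=fl(p_l/9)$. We first show that

$$fl(5W)=5W+64uh_l. \tag{4}$$

For $l\ge6$, $W$ is a small integer and (4) is clear. For $l\le5$ we have $16<W<32$ and $64<5W<128$. The floating point spacings in these intervals are $\Delta=32u$ and $4\Delta$.

Since $1/\Delta\equiv1\pmod9$, the integer $N=W/\Delta$ satisfies $9N=p_l/\Delta-\pi_l$. Here $(\pi_1,\dots,\pi_5)=(1,1,-1,3,4)$ are the residues of the $p_l$ modulo 9. Thus $5N\equiv-\pi_l\pmod4$, and rounding $5N$ to a multiple of 4 changes it by $1,1,-1,-1,0$, respectively. This is (4).

Line 5 now gives

$$\lambda(w_1,w_2,w_3,w_4)=(W,\,W,\,-W,\,W'),\qquad W'=fl(5W)-4W=W+64uh_l. \tag{5}$$

The numerator of $w_5$ is $(W-W')/\lambda=-64uh_l/\lambda$. Both subtractions are exact, because their operands are within a factor two of each other. It remains to show that

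$$d_4=\tfrac14\gamma\lambda\;fl\big(fl(3\,fl(81W))-fl(243W')\big)$$

does not affect the result.

- For $l\ge6$ all operations are exact, and $d_4=0$.
- For $l=5$ we have $81W=2061-36\Delta$ and $243W'=6183-108\Delta$. The spacings there are $128\Delta$ and $256\Delta$. The products round to $2061$ and $3\cdot2061$, so $d_4=0$.
- For $l\le4$ we have $W,W'<21$ and $|W-W'|=32u$, which gives $|d_4|\le2^{13}u\gamma\lambda$. The last increment has modulus $32\gamma u/\lambda$. The ratio is at most $2^8\lambda^2\le u/4$, so $d_4$ is absorbed.

The last statement holds because rounding commutes with multiplication by signed powers of two. ∎

### 2.2. A fixed number of restarts

By Lemma 2.1, a residual with the pattern $p$ leaves an error with the pattern $h$. We now link several copies of $T(\mu)$, so that the error left by one run is the solution sought by the next.

THEOREM 2.2. *Assume (2). Let $m\ge1$, and let $\lambda$ be a power of two with*

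$$2^6u\le\lambda\le2^{-6}u^{1-2^{-m}}.$$

*There is a symmetric indefinite floating point system of order $32(m+2)$, with $1/\lambda\le\kappa\le5/\lambda$, such that (1) with $\mathbf x^{(0)}=\mathbf 0$ gives*

$$\eta(\mathbf x^{(i)})\ge2^{-14}\,\kappa\,u^{2-2^{-m}},\qquad 0\le i\le m+1, \tag{6}$$

*for every choice of the tolerances. Each run takes at most five steps. The result also holds if the residuals and updates in (1) are computed exactly.*

*Proof. The system.* For $1\le i\le m$, let $\theta_i$ be the smallest power of two that is at least $(8u)^{2^{i-m-1}}$. Since $t$ is odd,

$$\theta_m^2=8u,\qquad \theta_{i+1}\le\theta_i^2\quad(1\le i<m),\qquad \theta_1\le4u^{2^{-m}}. \tag{7}$$

Put $\theta_0=u/(16\lambda)$, and for $0\le i\le m$ put $\lambda_i=u/(16\theta_i)$ and $\mu_i=9\lambda_i$. Then $\lambda=\lambda_0\le\dots\le\lambda_m$ and $\lambda_m^2=2^{-11}u$. So Lemma 2.1 applies to each $\mu_i$.

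In $\mathbb R^{32}$ define

$$a=(z\otimes p)/1024,\qquad G=[g_1,\dots,g_4]=I_4\otimes h,\qquad g=Gz=z\otimes h .$$

The vectors $a,g_1,\dots,g_4$ are orthonormal, and $\|g\|=2$. Let $\mathbf A$ be symmetric and block tridiagonal, with blocks of order 32 indexed by $0,\dots,m+1$:

$$\begin{aligned}
A_{00}&=GBG^T+I-GG^T, & A_{ii}&=A_{00}-aa^T\quad(1\le i\le m),\\
A_{m+1,m+1}&=I-aa^T, & A_{i+1,i}&=\mu_i\,ag_1^T\quad(0\le i\le m).
\end{aligned}$$

Write $y^{[i]}$ for the vector with $y$ in block $i$ and zeros elsewhere. For $0\le i\le m$, the vectors

$$a^{[i+1]},\ g_1^{[i]},\ g_2^{[i]},\ g_3^{[i]},\ g_4^{[i]} \tag{8}$$

span an invariant subspace on which $\mathbf A$ is represented by $T(\mu_i)$. On the orthogonal complement of these subspaces $\mathbf A$ is the identity. The bounds on $\kappa$ follow from (3). We take $\mathbf x=g^{[0]}$, so that $\mathbf b=\mu_0a^{[1]}$.

*The iterates.* Put $\gamma_0=1$ and $\gamma_{i+1}=\theta_i\gamma_i$, and define $\mathbf y_i=\mathbf x-\gamma_ig^{[i]}$. Then $\mathbf y_0=\mathbf 0$, and

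$$\mathbf b-\mathbf A\mathbf y_i=\gamma_i\mu_ia^{[i+1]}\quad(i\le m),\qquad \mathbf b-\mathbf A\mathbf y_{m+1}=\gamma_{m+1}g^{[m+1]}. \tag{9}$$

We claim that, for $i\le m$, one step of (1) either leaves $\mathbf y_i$ unchanged or replaces it by $\mathbf y_{i+1}$.

The product of a single block of $\mathbf A$ with $a$, $g_j$, or $g$ is exact by (E). Indeed, apart from a common power of two, the terms in each row are multiples of $2^{-30}$ whose moduli sum to at most 18.

In the product $\mathbf A\mathbf y_i$, two blocks contribute to the same row in only three cases.

- *Block row 0, with $i=1$.* The first block sums to zero before the second is reached.
- *Block row 1, with $i=1$.* The first block gives a multiple of $2^{-10}\lambda$ of modulus at most $3\lambda$. The remaining terms are multiples of $2^{-21}\gamma_1$, and all partial sums have modulus at most $17\gamma_1$. Since $\lambda\ge2^6u$, we have $17\gamma_1\le2^{-10}\lambda/u$, and (E) applies.
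- *Block row 1, with $i=2$.* The remaining terms are now multiples of $2^{-12}\lambda_1\gamma_2=2^{-16}u\gamma_1$, and the partial sums have modulus at most $4\lambda$. Here $m\ge2$, so $\lambda\le2^{-6}u^{3/4}$ and $4\lambda\le2^{-16}\gamma_1$. Again (E) applies.

Thus the residual (9) is computed exactly. So is its norm $\rho_0=\gamma_i\mu_i$, and so are the Lanczos steps that follow. Each vector in (8) occupies a single block, and the inner products, roots, and quotients involve only integers below $2^{30}$ times powers of two. The run therefore produces the vectors (8) and the matrix $T(\mu_i)$, with $\beta_5=0$.

By Lemma 2.1, the run takes no steps if its tolerance is at least $\rho_0$, and five steps otherwise. In the second case it returns

$$\mathbf d_5=\gamma_ig^{[i]}-\frac{64\gamma_iu}{1024\lambda_i}(z\otimes h)^{[i+1]}=\gamma_ig^{[i]}-\gamma_{i+1}g^{[i+1]}.$$

The update $\mathbf y_i+\mathbf d_5=\mathbf y_{i+1}$ is exact, which proves the claim.

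*The bound.* Every iterate in (6) is one of $\mathbf y_0,\dots,\mathbf y_{m+1}$, and $\eta(\mathbf y_0)=\infty$. By (9), the residual norm is $\frac9{16}u\gamma_i/\theta_i$ for $1\le i\le m$, and $16u\gamma_m/\theta_m$ for $i=m+1$. By (7), the ratios $\gamma_i/\theta_i$ are nondecreasing for $i\geq1$. All these norms are therefore at least

$$\tfrac9{16}u\,\gamma_1/\theta_1\ge9\cdot2^{-10}\lambda^{-1}u^{2-2^{-m}}.$$

Since $\|\mathbf A\|\,\|\mathbf y_i\|\le18$ and $\kappa\le5/\lambda$, we obtain (6). ∎

The loss comes entirely from the way MINRES assembles its iterate. Back substitution with the tabulated $R_5$ gives the coefficient vector $\gamma(0,z^T)^T$, because the terms of relative size $\mu^2$ are absorbed. From the same computed data, GMRES\* therefore returns the exact solution in its first run.

### 2.3. An unlimited number of restarts

It seems natural to solve each correction equation as accurately as possible. However, the rounding error in the residual corresponds to a correction of relative size up to $u\kappa$. In computing that useless correction, MINRES may make a new error that is $u\kappa$ times as large and fully visible in the residual. This can repeat indefinitely.

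THEOREM 2.3. *Assume (2), and let $\lambda$ be a power of two with $2^8u\le\lambda\le2^{-4}u^{3/4}$. There are a symmetric indefinite floating point system of order 14, with $\|\mathbf x\|=1$ and $1/\lambda\le\kappa\le5/\lambda$, and a starting vector with $\|\mathbf x-\mathbf x^{(0)}\|\le u^2\kappa^2$, with the following property. If (1) is carried out in working precision and all $\tau_i<9u/16$, then*

$$\mathbf x^{(i+2)}=\mathbf x^{(i)}\quad\text{and}\quad\eta(\mathbf x^{(i)})\ge2^{-15}u^2\kappa^2\qquad\text{for all }i\ge0.$$

*Each run takes seven steps.*

*Proof. The system.* Put

$$\mu=9\lambda,\qquad\theta=\frac u{16\lambda},\qquad\xi=\frac{u^2}{128\lambda^2},\qquad\chi=\frac{72\lambda^2}u .$$

Then $\chi\xi=\theta\mu=9u/16$, $\chi^2<u/2$, and $2^{21}u\le\xi\le2^{-23}$. Also, $\chi/9$ is a power of two and is at least $2^{19}u$.

Now let $a=p/512$ and $q=(1,-1,1,-1,1,-1,1,3)^T$. The vector $q$ has norm 4 and is orthogonal to $a$ and $h$. With $C=I-aa^T-hh^T$, and with blocks of orders $1,1,8,4$, define

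$$\mathbf A=\begin{bmatrix}0&0&q^T&0\\0&0&h^T&0\\q&h&C+\chi(ah^T+ha^T)&\mu ae_1^T\\0&0&\mu e_1a^T&B\end{bmatrix},\qquad \mathbf x=(1;0;0;0),\qquad\mathbf b=(0;0;q;0).$$

Let $\mathbf v_1=(0;1;0;0)$, $\mathbf v_2=(0;0;h;0)$, and $\mathbf v_3=(0;0;a;0)$. Let $\mathbf v_4,\dots,\mathbf v_7$ be the last four coordinate vectors. On their span, $\mathbf A$ is represented by

$$T_7=\begin{bmatrix}J&\chi e_2e_1^T\\ \chi e_1e_2^T&T(\mu)\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

The remaining eigenvalues of $\mathbf A$ are $1$ and $(1\pm\sqrt{65})/2$. Since $e_2^TJ^{-1}e_2=0$, we have $T_7=L\,\mathrm{diag}(J,T(\mu))\,L^T$ with $\|L-I\|=\chi$. The bounds on $\kappa$ now follow from (3).

We show that the iterates alternate between

$$\mathbf x'=\mathbf x^{(0)}=(1;0;-\xi h;0)\qquad\text{and}\qquad\mathbf x''=(1;0;\xi h;-\theta z).$$

Their true residuals are $\xi(\mathbf v_1+\chi\mathbf v_3)$ and $-\xi\mathbf v_1$. Both backward errors are therefore at least $\xi/9\ge2^{-15}u^2\kappa^2$.

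*The computed residuals.* In $\mathbf A\mathbf x'$ and $\mathbf A\mathbf x''$, block rows 1, 2, and 4 are computed exactly. Row $l$ of the third block starts with $q_l$. Without the contributions that contain $\chi$ or $\mu$, its partial sums are multiples of $2^{-19}\xi$ with modulus between $0.9$ and $4$. They are floating point numbers by (E).

Each omitted contribution has modulus at most $\frac{279}{512}\cdot\frac9{16}u<u/3$, and it is absorbed when it enters. As $Ch=0$, the computed sum is $q_l$. The computed residuals are thus $\xi\mathbf v_1$ and $-\xi\mathbf v_1$.

*The run.* By symmetry of rounding it suffices to treat $\xi\mathbf v_1$. The Lanczos process gives $\mathbf v_1,\dots,\mathbf v_7$ and $T_7$ exactly. The only sums that mix scales are the products of the central block with $h$ and $a$. Their terms are multiples of $u$ with moduli summing to at most 1, so (E) applies.

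In step 2 the term $\chi^2$ is absorbed, and the first two steps give

$$\mathbf w_1=\mathbf v_1,\quad\mathbf w_2=\mathbf v_2,\quad\mathbf d_2=\xi\mathbf v_2,\quad(c_2,s_2,\widetilde\beta_2)=(1,\chi,0),\quad\rho_2=\theta\mu=9u/16 .$$

The tolerance has not been met. Steps 3 to 7 repeat the five steps of Lemma 2.1 with $\gamma=\theta$, and with the signs of $\widetilde\alpha_k$, $\widetilde\beta_k$, $c_k$, and the increments reversed. There are three other differences.

- Since $r_{13}=\chi$, the first numerator is $\mathbf v_3-\chi\mathbf v_1$. Its extra coordinate is $-p_8$ times a power of two, and it contributes zero by Lemma 2.1(b).
- Since $r_{24}=\chi\mu$, the second numerator contains $-\chi\mu\mathbf v_2$. This is absorbed by $2\mathbf w_3$, whose entries on the support of $\mathbf v_2$ exceed $1/(2\mu)$.
- On the support of $\mathbf v_2$, the sum in line 6 starts from $\pm\xi/2$. By (5), the increments of steps 4, 5, and 6 are $-\chi\xi a_l(\frac12,\frac14,-\frac34)$, with relative errors below $5u$. The unperturbed partial sums are floating point numbers by (E), and the perturbations are absorbed. After step 6 the sum is again $\pm\xi/2$.

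The last increment in the third block is $64\theta uh/(512\lambda)=\xi h$. The run therefore returns $(0;0;2\xi h;-\theta z)=\mathbf x''-\mathbf x'$. The updates in both directions are exact. ∎

In double precision we may take $\lambda=2^{-45}$. Then $u\kappa<0.02$, and refinement in which every run reduces $\rho$ by a factor $10^{10}$ stays at $\eta>10^{-8}$ forever. If only a factor $10^{9}$ is requested, the first run stops after two steps and $\mathbf x^{(1)}$ is the exact solution.

## 3. Error analysis for MINRES with refinement

We now show that the exponents in Theorems 2.2 and 2.3 are the right ones. Condition (2) is dropped, and nothing is assumed about the global orthogonality of the Lanczos vectors. Since the estimates are homogeneous, we take $\|\mathbf A\|=1$.

Suppose that each run takes at most $K\ge1$ steps. We write $\mathcal O(u)$ for a quantity whose norm is at most $u$ times a fixed polynomial in $n$ and $K$, provided that $u$ times another such polynomial is at most 1. No higher order terms are neglected.

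### 3.1. The computed Lanczos basis

Consider a run of $k$ steps with right-hand side $\mathbf r$, and let $1\le j\le k$. We scale the computed Lanczos vectors to unit length. If $\beta_k=0$, we let $\mathbf v_{k+1}$ be any unit vector.

Paige [9] proved that the scaling changes the vectors by $\mathcal O(u)$, that $\|\underline T_j\|\le4$, and that

$$\mathbf A\mathbf V_j=\mathbf V_{j+1}\underline T_j+\mathcal O(u),\qquad\beta_j\mathbf v_j^T\mathbf v_{j+1}=\mathcal O(u),\qquad\mathbf r=\rho_0(\mathbf v_1+\mathcal O(u)). \tag{10}$$

The Givens factorization is columnwise backward stable [7, section 19.6]. Hence there is an orthogonal $Q_j$ with

$$Q_j^T\big[\,\underline T_j+\mathcal O(u),\ \rho_0(e_1+\mathcal O(u))\,\big]=\begin{bmatrix}R_j&\zeta_j\\0&\rho_j\end{bmatrix}, \tag{11}$$

where the vector $\zeta_j$ holds the computed products $\rho_{i-1}c_i$. We put $\sigma_j\equiv\sigma_{\min}(R_j)=\sigma_{\min}(\underline T_j)+\mathcal O(u)$.

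Let $U_j$ be the strictly upper triangular part of $\mathbf V_j^T\mathbf V_j$. Paige's relation for the loss of orthogonality is

$$U_{j+1}\underline T_j-\underline T_jU_j=\mathcal O(u). \tag{12}$$

Indeed, the entries below the diagonal vanish. Those on the diagonal are differences of the terms $\beta_i\mathbf v_i^T\mathbf v_{i+1}$. Those above it equal $\mathbf v_i^T\mathbf A\mathbf v_l-\mathbf v_l^T\mathbf A\mathbf v_i+\mathcal O(u)$, by (10).

Following [10], put $S_j=I-(I+U_j)^{-1}$ and $\mathbf Z_j=\mathbf V_j(I+U_j)^{-1}$. From $\mathbf V_j^T\mathbf V_j=I+U_j+U_j^T$ we get

$$\mathbf Z_j^T\mathbf Z_j+S_j^TS_j=I,\qquad\mathbf Z_j^T\mathbf v_1=e_1 .$$

In particular, $\mathbf Z_j$ and $S_j$ are contractions, and $\|(I+U_j)^{-1}\|\le2$. So (10) and (12) imply

$$S_{j+1}\underline T_j=\underline T_jS_j+\mathcal O(u),\qquad\mathbf A\mathbf Z_j=\mathbf Z_{j+1}\underline T_j+\mathcal O(u). \tag{13}$$

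The first part of the next lemma is a consequence of Chen's dilation [2], and we include the short argument. The second part is what makes early stopping effective: $R_j$ cannot become very ill conditioned while the residual estimate is still large.

LEMMA 3.1. *We have $\sigma_j\ge1/\kappa-\mathcal O(u)$. If $\mathbf r=\mathbf{Ae}+\mathbf f$ with $\|\mathbf e\|\le\nu$ and $\|\mathbf f\|\le\varphi$, then also*

$$\rho_{j-1}\le\sqrt2\,(\sigma_j\nu+\varphi)+\mathcal O(u)(\nu+\varphi). \tag{14}$$

*Proof.* Let $w$ be a unit vector that minimizes $\|\underline T_jw\|$. Since $S_j$ is nilpotent, telescoping gives $\sum_{i=0}^{j-1}\|\mathbf Z_jS_j^iw\|^2=1$. Likewise, $\sum_{i=0}^{j-1}\|\mathbf Z_{j+1}S_{j+1}^i\underline T_jw\|^2\le\|\underline T_jw\|^2$. By (13),

$$\mathbf A\mathbf Z_jS_j^iw=\mathbf Z_{j+1}S_{j+1}^i\underline T_jw+\mathcal O(u),\qquad0\le i<j.$$

Stacking these relations and taking norms gives $1/\kappa\le\sigma_j+\mathcal O(u)$.

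For (14), put $y=\mathbf Z_{j+1}^T\mathbf e$, so that $\|y\|\le\nu$. By (13) and the symmetry of $\mathbf A$,

$$\underline T_j^Ty=\mathbf Z_j^T(\mathbf r-\mathbf f)+\mathcal O(u)\nu=\rho_0e_1-f,\qquad\|f\|\le\varphi+\mathcal O(u)(\nu+\rho_0).$$

Let $q$ be the last column of $Q_{j-1}$, with $q=1$ if $j=1$. By (11), $\underline T_{j-1}^Tq=\mathcal O(u)$ and $\rho_0q_1=\rho_{j-1}+\mathcal O(u)\rho_0$. Since $\rho_0\le2(\nu+\varphi)$, Lemma A.1 gives (14). ∎

### 3.2. The errors in one run

We split each residual as $\mathbf{Ae}+\mathbf f$. The part $\mathbf e$ is what the next run should correct, and $\mathbf f$ is what it should leave alone. Stopping just above $\|\mathbf f\|$ is the discrepancy principle of regularization theory [6], applied here to rounding errors.

LEMMA 3.2. *There is a polynomial $P_1$ such that the following holds with $\delta=P_1(n,K)u$, provided that $\delta\kappa\le1$. Let $\mathbf r=\mathbf{Ae}+\mathbf f$ with $\|\mathbf e\|\le\nu$ and $\|\mathbf f\|\le\varphi$. If a run with tolerance $\tau\ge3\varphi$ returns $\mathbf d$ after at most $K$ steps, then $\|\mathbf d\|\le5K^2\nu$ and $\mathbf r-\mathbf{Ad}=\mathbf{Ae}'+\mathbf f'$, where*

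$$\|\mathbf e'\|\le\delta\nu\min(\kappa,\nu/\tau),\qquad\|\mathbf f'\|\le\tau+\delta(\nu+\varphi). \tag{15}$$

*For $\tau=0$ the minimum is read as $\kappa$.*

*Proof.* If no step is taken, let $\mathbf e'=\mathbf 0$ and $\mathbf f'=\mathbf r$. Otherwise, let $k$ be the number of steps.

For $P_1$ large enough, Lemma 3.1 gives $\sigma_j\ge1/(2\kappa)\ge\delta/2$, and then $\rho_{j-1}\le\frac32(\sigma_j\nu+\varphi)$. Since $\rho_{j-1}>\tau\ge3\varphi$ for $j\le k$, it follows that

$$\rho_{j-1}\le3\sigma_j\nu\quad(j\le k),\qquad1/\sigma_k\le3\min(\kappa,\nu/\tau). \tag{16}$$

Let $y=R_k^{-1}\zeta_k$. Column $j$ of $R_k^{-1}$ has norm at most $1/\sigma_j$, and coordinate $j$ of $\zeta_k$ has modulus at most $(1+\mathcal O(u))\rho_{j-1}$. Hence $\|y\|\le4k\nu$. We take

$$\mathbf e'=\mathbf V_ky-\mathbf d,\qquad\mathbf f'=\mathbf r-\mathbf A\mathbf V_ky .$$

As in [14, section 2.3], lines 5 and 6 of Figure 1 give, for the computed $\mathbf W_k=[\mathbf w_1,\dots,\mathbf w_k]$,

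$$\mathbf W_kR_k=\mathbf V_k+\mathcal O(u)(1+\|\mathbf W_k\|),\qquad\mathbf d=\mathbf W_k\zeta_k+\mathcal O(u)\|\mathbf W_k\|\,\|\zeta_k\| .$$

Because $\sigma_k\ge\delta/2$, the first relation implies $\|\mathbf W_k\|\le2\sqrt k/\sigma_k$. With $\zeta_k=R_ky$ and $\|R_k\|\le5$, we obtain $\mathbf e'=\mathcal O(u)\|y\|/\sigma_k$. By (16), this proves the bound on $\mathbf e'$. It also gives $\|\mathbf d\|\le4k^{3/2}\nu+\delta\kappa\nu\le5K^2\nu$.

For $\mathbf f'$, let $q$ be the last column of $Q_k$, and put $M=\rho_0+\|y\|$. By (11),

$$\rho_0e_1-\underline T_ky=\rho_kq+\mathcal O(u)M,\qquad q^T\underline T_k=\mathcal O(u).$$

Thus $\mathbf f'=\rho_k\mathbf V_{k+1}q+\mathcal O(u)M$. Using $U_{k+1}e_1=0$ and (12), we find

$$\rho_k\,q^TU_{k+1}q=-q^T\underline T_kU_ky+\mathcal O(u)M=\mathcal O(u)M .$$

Therefore

$$\rho_k\|\mathbf V_{k+1}q\|=\rho_k(1+2q^TU_{k+1}q)^{1/2}\le\rho_k+\mathcal O(u)M .$$

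Since $\rho_k\le\tau$ and $M\le2(\nu+\varphi)+4k\nu$, the bound on $\mathbf f'$ follows. ∎

### 3.3. The errors after several runs

The bound $\delta\nu^2/\tau$ in (15) is quadratic in $\nu$. This accounts for the exponent $2^{-m}$ in part (a) below. Part (b) combines Lemma 3.2 with the argument of [8].

THEOREM 3.3. *There is a polynomial $P$ with the following property. Let $\varepsilon\ge P(n,K)u$ and $\varepsilon\kappa\le1/8$. Carry out (1) in working precision from a vector with $\|\mathbf x-\mathbf x^{(0)}\|\le\|\mathbf x\|$, and suppose that every run takes at most $K$ steps. Let $\tau_0\le\varepsilon\|\mathbf A\|\,\|\mathbf x\|$ and $m\ge1$.*

(a) *If $\omega\ge\varepsilon+\kappa\,\varepsilon^{2-2^{-m}}$ and $\tau_i=4^i\omega\|\mathbf A\|\,\|\mathbf x\|$ for $1\le i\le m$, then*

$$\eta(\mathbf x^{(m+1)})\le4^{m+1}\omega .$$

(b) *If $\tau_i\le\varepsilon\|\mathbf A\|\,\|\mathbf x\|$ for $1\le i\le m$, then*

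$$\eta(\mathbf x^{(m+1)})\le2(\varepsilon+\varepsilon^2\kappa^2).$$

*Proof.* Let $\|\mathbf A\|=\|\mathbf x\|=1$. The iterates below have norm at most 2, and the corrections have norm at most $10K^2$. After enlarging $P_1$, we may therefore assume that each residual and each update in (1) has error at most $\delta$. Take $P=64K^2P_1$, so that $\varepsilon\ge64K^2\delta$.

First suppose that $\|\mathbf x-\mathbf x^{(i)}\|\le1$ and $\tau_i\le\varepsilon$. Apply Lemma 3.2 to the computed residual, with $\varphi=0$ and $\nu=\|\mathbf x-\mathbf x^{(i)}\|+\delta\kappa\le2$. Including the two errors in (1), we get

$$\mathbf b-\mathbf A\mathbf x^{(i+1)}=\mathbf{Ae}'+\mathbf f'',\qquad\|\mathbf e'\|\le\delta\kappa\nu,\qquad\|\mathbf f''\|\le\varepsilon+4\delta. \tag{17}$$

In particular, $\|\mathbf x-\mathbf x^{(i+1)}\|\le\kappa(\varepsilon+6\delta)\le2\varepsilon\kappa\le1/4$.

In case (b) this applies to every run, and $\nu\le3\varepsilon\kappa$ for $i\ge1$. The assertion follows from (17) and $\|\mathbf x^{(m+1)}\|\ge3/4$.

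In case (a), define

$$\nu_1=2\delta\kappa,\qquad\nu_{i+1}=\delta\nu_i^2/\omega .$$

Since $\omega\ge\delta$ and $\nu_1\le1/2$, we have $\nu_{i+1}\le\nu_i/2$. We claim that, for $1\le i\le m+1$, both the true and the computed residual of $\mathbf x^{(i)}$ have the form $\mathbf{Ae}+\mathbf f$, with

$$\|\mathbf e\|\le\nu_i,\qquad\|\mathbf f\|\le4^i\omega/3,$$

and that $\|\mathbf x-\mathbf x^{(i)}\|\le3\varepsilon\kappa$.

For $i=1$ this follows from (17), because $\varepsilon+5\delta\le4\omega/3$. If it holds up to $i$, then Lemma 3.2 applies to run $i$. It gives the new bound $\nu_{i+1}$ for $\mathbf e$, and the new $\mathbf f$ has norm at most

$$\tau_i+\delta(1+\tau_i/3)+2\delta\le4\tau_i/3 .$$

With rounding to nearest, an update moves the iterate by at most twice the norm of the correction. The total movement after $\mathbf x^{(1)}$ is thus at most $10K^2\sum_i\nu_i\le40K^2\delta\kappa\le\varepsilon\kappa$. This completes the induction.

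Finally, $\delta\nu_i/\omega$ is squared at each restart. Since $2\delta\le\varepsilon$ and $\omega\ge\kappa\varepsilon^{2-2^{-m}}$,

$$\nu_{m+1}=\frac\omega\delta\Big(\frac{2\delta^2\kappa}\omega\Big)^{2^m}\le\omega\,\varepsilon^{2^{m+1}-1}\Big(\frac\kappa\omega\Big)^{2^m}\le\omega .$$

The last residual therefore has norm at most $\omega+4^{m+1}\omega/3\le4^{m+1}\omega/2$, while $\|\mathbf x^{(m+1)}\|\ge1/2$. ∎

## 4. Discussion and conclusions

Let $\kappa$ be of order $u^{-\alpha}$ with $0<\alpha<1$, and let $u\to0$ through the precisions (2), with $m\ge1$, $n$, and $K$ fixed. If $\alpha\le1-2^{-m}$, then $m$ restarts with suitable tolerances give a backward error of order $u$, by Theorem 3.3(a). If $\alpha>1-2^{-m}$, then Theorem 2.2 gives systems, with $n=32(m+2)$ and $K=5$, on which $\eta/u$ tends to infinity for all tolerances.

So one restart suffices up to $\kappa\approx u^{-1/2}$, two up to $u^{-3/4}$, and three up to $u^{-7/8}$. None of these exponents can be raised. The value $u^{-1/2}$ singled out in [14] is the first of a sequence of thresholds.

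In the notation of Theorem 3.3, one may take $\omega=2\varepsilon$ as soon as

$$m\ge\log_2\frac{\log(1/\varepsilon)}{\log(1/(\varepsilon\kappa))}.$$

The tolerances then require only rough values of $\|\mathbf A\|$ and $\|\mathbf x\|$, and the first run supplies the latter. This number of restarts is small in the standard formats. The choice of tolerances is thus the more pressing practical matter. By Theorems 2.3 and 3.3(b), making them too small can leave a permanent backward error of order $u^2\kappa^2$, and no worse apart from polynomial factors.

The results have some limits. The examples are indefinite, use the operations of Figure 1, and rely on stopping by a tolerance on $\rho_k$. They describe the worst case and do not show how often it occurs. We report no numerical experiments. The upper bounds, like those in [14], depend on the number of steps taken and do not predict that number.

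## Appendix

The inverse of a Jacobi matrix is built from two solutions of its three-term recurrence [5]. The following inequality is a version of that classical formula for approximate solutions.

LEMMA A.1. *Let $\underline T_j$ be the leading $j+1$ by $j$ block of a symmetric tridiagonal matrix. Let $q\in\mathbb R^j$ be a unit vector, and put $g=\underline T_{j-1}^Tq$ (empty if $j=1$). If $\underline T_j^Ty=\rho e_1-f$, then*

$$|\rho q_1|\le\sqrt2\,\big(\sigma_{\min}(\underline T_j)\|y\|+\|f\|\big)+2\|g\|\,\|y\| .$$

*Proof.* For a vector $v$ of length $j$ or $j+1$, let $H(v)$ be the matrix with $j$ rows and entries $q_{\min(i,l)}v_{\max(i,l)}$. Each product occurs at most twice, so $\|H(v)\|_F\le\sqrt2\|v\|$.

Since $\underline T_j$ is tridiagonal, the $(i,l)$ entry of $H(y)\underline T_j$ is $y_ig_l$ for $l<i$ and $-q_if_l$ for $l>i$. By symmetry, its $(i,i)$ entry is

$$y_i(\beta_{i-1}q_{i-1}+\alpha_iq_i)+\beta_iq_iy_{i+1}=\sum_{l\le i}q_l(\underline T_j^Ty)_l-\sum_{l<i}y_lg_l=\rho q_1-\sum_{l\le i}q_lf_l-\sum_{l<i}y_lg_l .$$

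Hence, for every $w\in\mathbb R^j$,

$$\rho q_1w_i=(H(y)\underline T_jw)_i+(H(w)f)_i+w_i\sum_{l<i}g_ly_l-y_i\sum_{l<i}g_lw_l .$$

Choose a unit vector $w$ that minimizes $\|\underline T_jw\|$, and take norms. Each of the last two terms contributes at most $\|g\|\,\|y\|$. ∎
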